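\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}

\title{The Condition Number of Efficient Higher Order Unscented Transforms:
A Lower Bound from Tensor PCA}
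\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unscented transform of order $k$ receives the first $k$ moments of a distribution on $\R^d$ and returns $\sigma$-points and weights that reproduce them. The higher order unscented transform of Easley and Berry does this for $k=4$, with weights of both signs and a condition number that grows as the tolerance shrinks. We ask how well conditioned any polynomial-time transform can be. Fix $k\ge3$, assume mean zero and identity covariance, and let $\rho$ be the Frobenius distance of the moments from those of independent random signs. The condition number is the sum of the absolute weights, with a penalty of degree $k$ for $\sigma$-points outside the ball of radius $\sqrt d$. We first give an exact transform with condition number $1+O(\rho/\sqrt d)$. Our main result is that, assuming the tensor PCA conjecture, no polynomial-time transform improves on this by more than a constant factor on the class $\rho\le d^\alpha$, for $1/2<\alpha<(k+2)/8$. This holds although the hard inputs have positive rules with condition number $1$. Under the same conjecture the worst-case condition number of every polynomial-time transform exceeds $d^{(k-2)/8-\eps}$ for infinitely many $d$, which is $d^{1/4-\eps}$ for four moments. The proof rests on an unconditional theorem: for a range of sample sizes, every well-conditioned rule for the moments of a sample of random sign vectors has $\sigma$-points correlated with most of the sample.
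\end{abstract}

\noindent\textbf{Key words.} unscented transform, skewness, kurtosis, condition number, rank-1 decomposition, tensor PCA

\section{Introduction}

Many computations in uncertainty quantification come down to estimating $\E[f(X)]$, where $f$ is an expensive black box and the random vector $X\in\R^d$ is known only through a few of its moments. An unscented transform converts these moments into a quadrature rule
\begin{equation}\label{quad}
\E[f(X)]\approx\sum_i w_i f(\sigma_i),
\end{equation}
whose nodes $\sigma_i$ are called $\sigma$-points. The values $f(\sigma_i)$ usually come from a numerical solver and carry errors, which \eqref{quad} can amplify by the factor $\sum_i|w_i|$. When only the mean and covariance are matched this causes no difficulty. For mean zero and identity covariance, the transform of Julier and Uhlmann \cite{JU} can use $2d$ points of norm $\sqrt d$ with equal positive weights, so the factor is $1$.

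Easley and Berry \cite{EB} introduced the Higher Order Unscented Transform (HOUT), which also matches arbitrary skewness and kurtosis tensors to a tolerance $\tau$. Its $\sigma$-points are read off from approximate rank-1 decompositions of these tensors. Some of its weights are negative, and its authors point out that the sum of their absolute values grows like $1/\tau$. They also note that any decomposition method can be used inside the HOUT, and they propose better decompositions as a way to improve it. There appears to be a great deal of room for improvement, since by Tchakaloff's theorem \cite{BT} the moments of a distribution are always matched exactly by a rule with positive weights and nodes in the support. That theorem, however, does not say how to find the nodes from the moments.

In this paper we study how much of this room is available to efficient algorithms. We match $k\ge3$ moments, with $k$ fixed, and we use the condition number
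\[
\kappa=\sum_i|w_i|\max\bigl(1,\|\sigma_i\|/\sqrt d\,\bigr)^k ,
\]
which is $\sum_i|w_i|$ when the $\sigma$-points stay in the ball of radius $\sqrt d$. The answer depends on a quantity $\rho$ which, for $k=4$, is the Frobenius norm of the skewness plus that of the excess kurtosis, up to an additive $2\sqrt d$. An elementary construction removes the dependence on $\tau$ and gives an exact rule with
\begin{equation}\label{introbound}
\kappa\le 1+C\rho/\sqrt d .
\end{equation}
Our main result is a matching lower bound. Let $1/2<\alpha<(k+2)/8$. We show that a polynomial-time transform with $\kappa\le c\,d^{\alpha-1/2}$ on the inputs with $\rho\le d^\alpha$ would solve tensor principal component analysis (PCA) at a signal strength polynomially below its conjectured computational threshold. Thus, if the tensor PCA conjecture holds, then \eqref{introbound} is optimal up to a constant in this range, and a bounded condition number is achievable in polynomial time precisely when $\alpha\le1/2$. The lower bound places no restriction on the form of the algorithm, so it covers the HOUT combined with any polynomial-time decomposition method. It needs only inputs that have a positive rule with $\kappa=1$, and it allows a tolerance as large as $\sqrt d$.

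We know of no earlier lower bound that grows with $d$ for the condition number of efficient moment matching. Existing lower bounds for positive rules, such as those of di~Dio and Kummer \cite{dDK}, concern the number of nodes. The closest computational results concern the tensor nuclear norm, which is the least total weight of a rank-1 decomposition. Friedland and Lim \cite{FL} proved that it is NP-hard to compute to a prescribed accuracy, and He, Hu, Jiang and Li \cite{HHJL} approximate it within a factor of order $(d/\log d)^{(k-2)/2}$. Tang, Han and Zhang \cite{THZ} obtain conditional dimension-dependent lower bounds for approximating the spectral norm, and transfer them to those surrogates of the nuclear norm whose dual norm is also efficiently computable. That argument does not apply to a transform, whose cost need not be a norm and which has to work only on the moments of true distributions.

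Our reduction does not distinguish small norms from large ones. It hides the unknown vector of a tensor PCA instance in a large sample of decoys, in such a way that the transform cannot tell which is which, and then shows that well-conditioned $\sigma$-points must reveal most of the sample. This is similar in spirit to the tracing arguments used to prove that private synthetic data are hard to generate \cite{DNRRV,UV}. There the output is a data set, whereas we must allow signed weights and arbitrary nodes in $\R^d$.

In Section~\ref{sec:background} we define the problem and review the facts about the discrete cube and tensor PCA that we need. In Section~\ref{sec:upper} we prove \eqref{introbound}. In Section~\ref{sec:find} we prove, without any complexity assumption, that well-conditioned $\sigma$-points find the sample behind a set of moments. Section~\ref{sec:lower} contains the reduction and the lower bound, and Section~\ref{sec:conclusions} describes what remains open. Two probabilistic lemmas are proved in the appendices.

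\section{Background}\label{sec:background}

We define rules and transforms in Section~\ref{sec:rules}, collect some tools for distributions on the cube in Section~\ref{sec:cube}, and state the tensor PCA conjecture in Section~\ref{sec:pca}. Throughout, $k\ge3$ is fixed and $d\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line. The exponents $\alpha$ and $\beta$ are fixed rational numbers. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[d]=\{1,\dots,d\}$.

\subsection{Moments, Rules and Transforms}\label{sec:rules}

\begin{definition}[Standardized moment data]
\textbf{Standardized moment data} are a list $M=(M_0,\dots,M_k)$, where $M_j$ is a symmetric $j$-tensor on $\R^d$, $M_0=1$, $M_1=0$ and $M_2=I$. Let $U_j=\E[x^{\otimes j}]$ for $x$ uniform on $\cube^d$. We set
\[
\rho(M)=\sum_{j=3}^k\|M_j-U_j\|_F .
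\]
\end{definition}

For $k=4$ the tensors $M_3$ and $M_4$ are the skewness and kurtosis. We have $U_3=0$, and $U_4$ differs from the Gaussian kurtosis only in its $d$ diagonal entries, which are $1$ instead of $3$. So in this case $\rho$ is within $2\sqrt d$ of the distance from the Gaussian moments.

\begin{definition}[Rule and condition number]
A \textbf{rule} $Q$ is a finite list of $\sigma$-points $\sigma_i\in\R^d$ and weights $w_i\in\R$. It is \textbf{exact} for $M$ if $\sum_iw_i\sigma_i^{\otimes j}=M_j$ for $0\le j\le k$. Its \textbf{condition number} is
\[
\kappa(Q)=\sum_i|w_i|\max\bigl(1,\|\sigma_i\|/\sqrt d\,\bigr)^k .
\]
\end{definition}

If $f(x)$ is evaluated with an error of at most $\eps\max(1,\|x\|/\sqrt d)^k$, as is natural for integrands that grow like polynomials of degree $k$, then the worst resulting error in \eqref{quad} is $\eps\kappa(Q)$. Remark~\ref{rem:far} explains why some penalty for distant points is needed.

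Let $\cM$ be the class of rational standardized moment data that are the moments of a probability distribution on $\cube^d$ for some $d$. Let $\cM_\alpha$ be the subclass with $\rho(M)\le d^\alpha$. By Carath\'eodory's theorem, each $M\in\cM$ has an exact rule with $O(d^k)$ points in the cube, positive weights and $\kappa=1$.

\begin{definition}[Efficient transform]\label{def:transform}
An \textbf{efficient transform} for a class of rational moment data, with condition number $\kappa_d$, is a randomized polynomial-time algorithm with the following property. Given $M$ from the class in dimension $d$, it returns with probability at least $1/2$ a rule $Q$ with
\[
\kappa(Q)\le\kappa_d\qquad\text{and}\qquad
\Bigl\|\sum_iw_i\sigma_i^{\otimes k}-M_k\Bigr\|_F\le\sqrt d .
\]
\end{definition}

The accuracy requirement is deliberately weak, since this strengthens the lower bound. The transform in our upper bound is deterministic and exact.

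\subsection{Distributions on the Cube}\label{sec:cube}

For $A\subseteq[d]$ write $x^A=\prod_{i\in A}x_i$. Let $\cA$ be the family of sets $A\subseteq[d]$ with $1\le|A|\le k$.

\begin{definition}[Moment polytope]
The \textbf{moment polytope} $\cP\subset\R^{\cA}$ is the convex hull of the vectors $(x^A)_{A\in\cA}$ with $x\in\cube^d$.
\end{definition}

A vector $m\in\R^\cA$ determines tensors $M(m)$ as follows. The entry with indices $i_1,\dots,i_j$ is $m_A$, where $A$ is the set of indices that occur an odd number of times and $m_\emptyset=1$. In particular $M(0)=(U_0,\dots,U_k)$. If $m\in\cP$ then $M(m)$ lists the moments of a distribution on the cube, and these are standardized when $m_A=0$ for $1\le|A|\le2$.

For a function $p$ on the cube let $\|p\|_q$ be its $L^q$ norm under the uniform distribution. The monomials $x^A$ are orthonormal. Bonami's inequality \cite[Theorem~9.21]{OD} states that
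\begin{equation}\label{bonami}
\|p\|_q\le(q-1)^{k/2}\|p\|_2\qquad\text{for }q\ge2\text{ and }\deg p\le k.
\end{equation}
We use two standard consequences for such $p$:
\begin{equation}\label{hyper}
\|p\|_2\le3^k\|p\|_1,\qquad\qquad
\E\exp\bigl(\tfrac16|p/\delta|^{2/k}\bigr)\le2\quad\text{if }\|p\|_2\le\delta .
\end{equation}
The first follows from $\|p\|_2^2\le\|p\|_1^{2/3}\|p\|_4^{4/3}$. The second follows by expanding the exponential, since \eqref{bonami} gives $\E|p/\delta|^{2\ell/k}\le\ell^\ell\le e^\ell\ell!$ for every integer $\ell\ge1$.

The next lemma is known from the study of $k$-wise independence \cite{AH,OZ}. We include its short proof.

\begin{lemma}\label{lem:ball}
If $m\in\R^\cA$ and $\|m\|\le3^{-k}/2$, then $m\in\cP$.
\end{lemma}

\begin{proof}
If $m\notin\cP$, there is a polynomial $p(x)=\sum_{A\in\cA}p_Ax^A$ with $\sum_Ap_Am_A>\max_xp(x)$, where the maximum is over the cube. Since $p$ has mean zero, $\max_xp(x)\ge\|p\|_1/2\ge3^{-k}\|p\|_2/2$. The Cauchy--Schwarz inequality now gives $\|m\|>3^{-k}/2$.
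\end{proof}

Let $e_\ell(z)=\sum_{|A|=\ell}z^A$ be the elementary symmetric polynomial, and let $x\circ y$ be the componentwise product. The following lemma lets us treat $k!\,e_k(s\circ u)$ much like $\langle s,u\rangle^k$.

\begin{lemma}\label{lem:newton}
If $\|z\|\le1$, $t=\sum_iz_i$ and $2\le\ell\le k$, then $|\ell!\,e_\ell(z)-t^\ell|\le C(1+|t|)^{\ell-2}$.
\end{lemma}

\begin{proof}
By Newton's identities, $\ell!\,e_\ell(z)-t^\ell$ is a fixed linear combination of products of power sums $\sum_iz_i^j$. Each product has total degree $\ell$ and at least one factor with $j\ge2$. Every factor with $j\ge2$ has absolute value at most $1$.
\end{proof}

\subsection{Tensor PCA}\label{sec:pca}

Tensor PCA was introduced by Richard and Montanari \cite{RM}. We use the version with a Boolean signal.

\begin{definition}[Tensor PCA]
An instance of order $k$, dimension $n$ and signal strength $\lambda$ consists of the numbers
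\[
Y_A=\lambda s^A+G_A,\qquad A\subseteq[n],\quad|A|=k,
\]
where $s$ is uniform on $\cube^n$ and the $G_A$ are independent standard Gaussians, independent of $s$. An algorithm may read polynomially many bits of each $Y_A$.
\end{definition}

\begin{conjecture}[Tensor PCA conjecture for order $k$]\label{conj}
Let $\beta>k/4$ and $\lambda=n^{-\beta}$. No randomized polynomial-time algorithm returns, for all large $n$ and with probability at least $1/2$, a vector $\hat s\in\cube^n$ with $|\langle\hat s,s\rangle|\ge n/2$.
\end{conjecture}

The conjecture is usually stated for an algorithm that sees all $n^k$ noisy entries of $\lambda s^{\otimes k}$, and that form implies the one above. Exhaustive search recovers $s$ up to sign when $\beta<(k-1)/2$, while the known polynomial-time methods stop at $\beta=k/4$ \cite{RM,HSS,WEM}. Evidence for the conjecture includes lower bounds for sum-of-squares relaxations \cite{HKPRSS} and low-degree polynomials \cite{KWB}, and reductions from hypergraphic planted clique \cite{BB}.

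\section{An Exact Transform}\label{sec:upper}

In this section we show that the condition number need not depend on a tolerance. We start from a positive rule for independent signs and correct one moment at a time. The corrections come from splitting a tensor into its fibers, a standard way to bound the nuclear norm \cite{Li}.

\begin{theorem}\label{thm:upper}
There is a deterministic polynomial-time algorithm that, given any rational standardized moment data $M$, returns an exact rule $Q$ with $O(d^{k-1})$ $\sigma$-points, all of norm at most $\sqrt d$, and with
\[
\kappa(Q)\le1+C\rho(M)/\sqrt d .
\]
\end{theorem}

\begin{proof}
Alon, Babai and Itai \cite{ABI} construct in polynomial time a list of $O(d^{\lfloor k/2\rfloor})$ points of $\cube^d$ on which any $k$ coordinates are independent and uniform. With equal weights these points have the moments $U_0,\dots,U_k$ and condition number $1$.

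Fix $3\le j\le k$ and let $\Delta=M_j-U_j$. For $\iota=(i_1,\dots,i_{j-1})$ let $f_\iota\in\R^d$ be the fiber of $\Delta$ obtained by fixing the first $j-1$ indices. For each nonzero fiber choose a rational $r_\iota\in[\|f_\iota\|,2\|f_\iota\|]$. Let $y_1,\dots,y_{j-1}$ be the coordinate vectors with indices $i_1,\dots,i_{j-1}$, and let $y_j=f_\iota/r_\iota$. Since $\Delta$ is symmetric, it is the sum over $\iota$ of the symmetrized products $r_\iota\Sym(y_1\otimes\dots\otimes y_j)$. With $h=\lfloor\sqrt d\rfloor/k$, the polarization identity reads
\[
\Sym(y_1\otimes\dots\otimes y_j)=\frac1{2^jj!\,h^j}\sum_{\eps\in\cube^j}\eps_1\cdots\eps_j\,\bigl(h(\eps_1y_1+\dots+\eps_jy_j)\bigr)^{\otimes j}.
\]
We obtain $\Delta=\sum_a\gamma_au_a^{\otimes j}$ with at most $2^jd^{j-1}$ terms and $\|u_a\|\le\sqrt d$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gamma}
\sum_a|\gamma_a|\le\frac2{h^j}\sum_\iota\|f_\iota\|\le\frac{2d^{(j-1)/2}}{h^j}\|\Delta\|_F\le C\frac{\|\Delta\|_F}{\sqrt d}.
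\end{equation}

Let $b_0,\dots,b_k$ solve the Vandermonde system $\sum_{\ell=0}^kb_\ell(\ell/k)^i=\delta_{ij}$, $0\le i\le k$. The points $(\ell/k)u_a$ with weights $\gamma_ab_\ell$ contribute $\Delta$ to the moment of order $j$ and nothing to the other moments of order at most $k$. Adding these points for each $j$ gives an exact rule, and \eqref{gamma} bounds its condition number.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an efficient transform whose condition number is at most $1+Cd^{\alpha-1/2}$ on $\cM_\alpha$ and at most $Cd^{(k-2)/2}$ on $\cM$.
\end{corollary}

\begin{proof}
The first bound is immediate. For the second, let $X,X'$ be independent random vectors on the cube with moments $M$. Then $\|M_j\|_F^2=\E\langle X,X'\rangle^j\le d^{j-2}\E\langle X,X'\rangle^2=d^{j-1}$. The same bound holds for $U_j$, so $\rho(M)\le Cd^{(k-1)/2}$.
\end{proof}

\begin{remark}\label{rem:far}
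Letting $h\to\infty$ in the proof of Theorem~\ref{thm:upper} gives exact rules with $\sum_i|w_i|\to1$ whose $\sigma$-points escape to infinity. So the sum of the absolute weights is informative only when the location of the points is also controlled.
\end{remark}

\section{Well-Conditioned $\sigma$-Points Find the Sample}\label{sec:find}

Let $s_1,\dots,s_N$ be independent and uniform on $\cube^d$, where $d^{3/2}\le N\le d^{k-1}$. Their sample moments are
\begin{equation}\label{sample}
v_A=\frac1N\sum_{j=1}^Ns_j^A,\qquad A\in\cA .
\end{equation}
The moments of order $k$ are at distance about $\sqrt{d^k/N}$ from $U_k$, so the construction of Section~\ref{sec:upper} matches them with condition number about $\sqrt{d^{k-1}/N}$. The sample itself matches them with condition number $1$. In this section we show that any rule which beats the first bound by a large constant factor must contain information about most of the individual sample points.

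\begin{definition}[Finding a point]\label{def:find}
A rule \textbf{finds} $s\in\cube^d$ if one of its nonzero $\sigma$-points satisfies
\[
|\langle s,\sigma_i\rangle|\ge c_0\,(N/d)^{1/(2k-4)}\|\sigma_i\| ,
\]
where $c_0>0$ is a constant, depending only on $k$, that is chosen below.
\end{definition}

The threshold is at least a fixed positive power of $d$. By Hoeffding's inequality, polynomially many points chosen independently of a uniform $s$ find it with probability $o(1)$.

For $\kappa\ge1$ and $\tau\ge0$, let $\cQ(\kappa,\tau)$ be the random set of all rules $Q$ with
\[
\kappa(Q)\le\kappa\qquad\text{and}\qquad\sum_{|A|=k}\Bigl(\sum_iw_i\sigma_i^A-v_A\Bigr)^2\le\tau^2 .
\]
These rules may have any number of points, and their weights need not sum to $1$.

\begin{theorem}\label{thm:find}
For all large $d$, all $d^{3/2}\le N\le d^{k-1}$, $\kappa\ge1$ and $\tau\ge0$,
\[
\E\sup_{Q\in\cQ(\kappa,\tau)}\frac{\#\{j:\ Q\text{ does not find }s_j\}}N\ \le\ C\bigl(\kappa\sqrt d+\tau\bigr)\sqrt{\frac N{d^k}},
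\]
where the supremum over the empty set is $0$.
\end{theorem}

The proof studies the polynomial $V(s)=\sum_{|A|=k}v_As^A$. Put $D=\binom dk$. Orthonormality of the monomials gives
\begin{equation}\label{spike}
\E\|V\|_2^2=\frac DN,\qquad V(s_j)=\frac DN+W_j,\qquad\E W_j^2\le\frac DN,
\end{equation}
where $W_j=N^{-1}\sum_{j'\ne j}e_k(s_j\circ s_{j'})$. Thus $V$ is far larger at the sample points than at a typical point of the cube. A rule expresses $V$, up to a small error, as a combination of the functions
\[
\xi(s,u)=e_k(s\circ u),\qquad\|u\|\le1 .
\]
We will see that the moderate values of these functions cannot produce such peaks. Define $L$ by $(2L)^{1-2/k}=\frac1{12}\sqrt{N/d}$, and let $\psi(s,u)$ be the point of $[-L,L]$ nearest to $\xi(s,u)$.

\begin{lemma}\label{lem:chain}
If $\eps_1,\dots,\eps_N$ are independent uniform signs, independent of the sample, then
\[
\E\sup_{\|u\|\le1}\Bigl|\sum_{j=1}^N\eps_j\psi(s_j,u)\Bigr|\le C\sqrt{Nd}.
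\]
\end{lemma}

The proof is a chaining argument and is given in Appendix~\ref{app:chain}. We also use symmetrization and the contraction principle \cite[Chapters~4 and~6]{LT}, in the following combined form. For any fixed bounded class $\cH$ of functions on the cube,
\begin{equation}\label{contraction}
\E\sup_{H\in\cH}\Bigl(\frac1N\sum_{j}|H(s_j)|-\|H\|_1\Bigr)\le\frac2N\,\E\sup_{H\in\cH}\sum_j\eps_jH(s_j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
We begin with two properties of the truncation. Lemma~\ref{lem:newton} gives $|\xi(s,u)|\le C(1+|\langle s,u\rangle|)^k$, and $L^{1/k}$ is a constant multiple of $(N/d)^{1/(2k-4)}$. We can therefore choose $c_0$ so that, for large $d$,
\begin{equation}\label{noclip}
\psi(s,u)=\xi(s,u)\qquad\text{whenever }|\langle s,u\rangle|<c_0(N/d)^{1/(2k-4)}.
\end{equation}
Moreover $\|\xi(\cdot,u)\|_2\le1$, so the Cauchy--Schwarz inequality and \eqref{hyper} give, for large $d$,
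\begin{equation}\label{tail}
\|\xi(\cdot,u)-\psi(\cdot,u)\|_1\le\mathbb P_s\bigl(|\xi(s,u)|>L\bigr)^{1/2}\le2\exp(-L^{2/k}/12)\le N^{-1/2}.
\end{equation}

Let $\cH$ be the class of functions
\[
H(s)=d^{k/2}\sum_ia_i\psi(s,u_i)-\sum_{|A|=k}r_As^A,
\qquad\sum_i|a_i|\le\kappa,\quad\|u_i\|\le1,\quad\sum_{|A|=k}r_A^2\le\tau^2 .
\]
This class does not depend on the sample. Let $Z$ be the supremum on the left side of \eqref{contraction}. By Lemma~\ref{lem:chain} and the identity $\E\sum_{|A|=k}(\sum_j\eps_js_j^A)^2=ND$,
\begin{equation}\label{Zbound}
\E Z\le\frac2N\Bigl(Cd^{k/2}\kappa\sqrt{Nd}+\tau\sqrt{ND}\Bigr)\le C\bigl(\kappa\sqrt d+\tau\bigr)\sqrt{\frac{d^k}N}.
\end{equation}

Now take any $Q\in\cQ(\kappa,\tau)$ and discard its $\sigma$-points at the origin. Set
\[
u_i=\frac{\sigma_i}{\|\sigma_i\|},\qquad a_i=w_i\Bigl(\frac{\|\sigma_i\|}{\sqrt d}\Bigr)^k,\qquad r_A=\sum_iw_i\sigma_i^A-v_A .
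\]
Then $V(s)=d^{k/2}\sum_ia_i\xi(s,u_i)-\sum_{|A|=k}r_As^A$. Replacing $\xi$ by $\psi$ in this formula gives a function $H\in\cH$. By \eqref{tail}, $\|H\|_1\le\|V\|_2+\kappa\sqrt{d^k/N}$. If $Q$ does not find $s_j$, then \eqref{noclip} and \eqref{spike} give $H(s_j)=V(s_j)=D/N+W_j$. Hence the fraction $\phi$ of indices $j$ for which $Q$ does not find $s_j$ satisfies
\[
\phi\,\frac DN\le\frac1N\sum_j|H(s_j)|+\frac1N\sum_j|W_j|
\le Z+\|V\|_2+\kappa\sqrt{\frac{d^k}N}+\frac1N\sum_j|W_j| .
\]
The right side does not depend on $Q$. By \eqref{spike} and \eqref{Zbound}, its expectation is at most $C(\kappa\sqrt d+\tau)\sqrt{d^k/N}$. Since $D\ge cd^k$, the theorem follows.
\end{proof}

\section{A Lower Bound for Efficient Transforms}\label{sec:lower}

We now use a transform to solve tensor PCA. The hidden vector plays the role of $s_1$, and we draw $s_2,\dots,s_N$ ourselves. We cannot form the sample moments \eqref{sample} exactly, but the instance supplies them up to Gaussian noise. The noisy moments are symmetric in $s_1,\dots,s_N$, so a transform that finds most of these points is likely to find $s_1$.

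Throughout this section we fix exponents with
\begin{equation}\label{exponents}
\frac12<\alpha<\frac{k+2}8,\qquad\frac k4<\beta<\frac{k+1}2-2\alpha .
\end{equation}
The upper bound on $\alpha$ is exactly the condition for such a $\beta$ to exist. We set
\begin{equation}\label{params}
n=d+k,\quad\lambda=n^{-\beta},\quad N=\lceil d^{k-2\alpha}\rceil,\quad\zeta=\frac1{N\lambda},\quad\eta=\frac{k+1}2-2\alpha-\beta>0 .
\end{equation}
For large $d$ we then have
\begin{equation}\label{ranges}
d^{7/4}\le d^{(3k-2)/4}\le N\le d^{k-1},\qquad\zeta=(1+o(1))\,d^{-(k-1)/2-\eta}.
\end{equation}

Let $g\in\R^\cA$ have independent standard Gaussian entries for $|A|\ge3$ and zero entries for $|A|\le2$, and let it be independent of the sample. The input to the transform will be $M(m)$, where
\begin{equation}\label{input}
m_A=\begin{cases}
0&\text{if }1\le|A|\le2,\\[2pt]
\frac14(v_A+\zeta g_A)\text{ rounded down to a multiple of }d^{-k}&\text{if }3\le|A|\le k.
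\end{cases}
\end{equation}
A transform owes us nothing unless these are the moments of a true distribution. The noise $\zeta g$ has norm of order $d^{1/2-\eta}$, so in general it lies far outside the ball of Lemma~\ref{lem:ball}. The next lemma shows that the moment polytope nevertheless extends that far in a random direction.

\begin{lemma}\label{lem:noise}
If $\eta>0$ and $\zeta=O(d^{-(k-1)/2-\eta})$, then $\E\dist(\zeta g,\cP)\to0$.
\end{lemma}

The proof constructs a suitable distribution explicitly and is given in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$, the vector $m$ in \eqref{input} satisfies $M(m)\in\cM_\alpha$.
\end{lemma}

\begin{proof}
All estimates in this proof hold with probability $1-o(1)$. Let $v'\in\R^\cA$ equal $-v$ on the sets with $|A|\le2$ and vanish elsewhere. We claim that $\dist(v',\cP)=o(1)$. For $k\ge4$ this holds because $0\in\cP$ and $\E\|v'\|^2\le d^2/N\le d^{-1/2}$.

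For $k=3$, the entries with $|A|=1$ have expected squared norm $d/N=o(1)$. The entries with $|A|=2$ are the off-diagonal entries of $-B$, where $B=N^{-1}\sum_js_js_j^\top-I$. The matrix $B$ has zero diagonal and operator norm $O(\sqrt{d/N})$ \cite[Theorem~4.6.1]{V}, and by Hoeffding's inequality its entries are at most $d^{-1/2}$ in absolute value. Let $\Sigma=I-\sin(\pi B/2)$, with the sine applied entrywise. Since $|\sin x-x|\le|x|^3$, the operator norm of $\Sigma-I$ is $O(\sqrt{d/N}+d^{-1/2})$, so $\Sigma$ is a correlation matrix. The signs of a centered Gaussian vector with covariance $\Sigma$ have vanishing odd moments and pair moments $\frac2\pi\arcsin\Sigma_{ii'}=-B_{ii'}$ for $i\ne i'$. This proves the claim.

Up to a rounding error of norm $o(1)$ we have $4m=v+v'+\zeta g$, and $v\in\cP$. By the claim and Lemma~\ref{lem:noise}, $4m$ is the sum of three points of $\cP$ and a vector of norm $o(1)$. The last vector also lies in $\cP$, by Lemma~\ref{lem:ball}. Convexity gives $m\in\cP$.

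It remains to bound $\rho$. By \eqref{spike} and $D/N\to\infty$,
\[
\sum_{|A|=k}v_A^2=\frac1N\sum_jV(s_j)=(1+o(1))\frac DN .
\]
Also $k!\,D/N\le d^{2\alpha}$ and $\|\zeta g\|=o(\sqrt d)$. So the entries of $M_k-U_k$ with distinct indices have Frobenius norm at most $(\frac14+o(1))d^\alpha$. The tensors $M_j-U_j$, $3\le j\le k$, have only $O(d^{k-1})$ other entries. Each is zero or equal to some $m_A$, and $\E m_A^2=O(1/N)$. By Markov's inequality they contribute $o(d^\alpha)$. Hence $\rho(M(m))\le d^\alpha$.
\end{proof}

Algorithm~\ref{alg} summarizes the reduction. The last $k$ coordinates of the instance are used only to produce noisy monomials of degree less than $k$. For $3\le j\le k$ let $E_j=\{d+1,\dots,d+k-j\}$, so that $E_k$ is empty. For $x\in\R^d$ let
\[
Y(x)=\sum_{A\subseteq[d],\ |A|=k}Y_Ax^A .
\]

\begin{algorithm}[ht]
\caption{Tensor PCA from an unscented transform}\label{alg}
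\begin{algorithmic}
\State \textbf{Inputs:} An instance $(Y_A)$ of dimension $n=d+k$, and a transform for $\cM_\alpha$.
\State \textbf{Output:} An estimate $\hat s\in\cube^n$.
\State Draw $s_2,\dots,s_N$ independently and uniformly from $\cube^d$.
\For{each choice of signs $\pi_3,\dots,\pi_k\in\cube$}
\State Set $m_A=0$ for $1\le|A|\le2$.
\State Set $m_A=\frac1{4N}\bigl(\lambda^{-1}\pi_{|A|}Y_{A\cup E_{|A|}}+\sum_{j=2}^Ns_j^A\bigr)$ for $A\subseteq[d]$ with $3\le|A|\le k$.
\State Round each $m_A$ down to a multiple of $d^{-k}$.
\State Run the transform $d$ times on $M(m)$, aborting runs that exceed its time bound.
\State For each $\sigma$-point returned, record the candidate $\sign(\nabla Y(\sigma_i))\in\cube^d$.
\EndFor
\State Return a candidate $x$ that maximizes $|Y(x)|$, extended by $k$ ones.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Assume \eqref{exponents}, and suppose there is an efficient transform for $\cM_\alpha$ with condition number $\kappa_d$. Then Algorithm~\ref{alg} runs in polynomial time. On a tensor PCA instance with $\lambda=n^{-\beta}$, it returns $\hat s$ with $|\langle\hat s,s\rangle|\ge(1-o(1))n$ with probability at least
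\[
1-C\kappa_d\,d^{1/2-\alpha}-o(1).
\]
\end{theorem}

\begin{proof}
The transform is called $O(d)$ times on inputs of polynomial length, so the number of candidates and the running time are polynomial. Finite precision causes no difficulty. The numbers being rounded have polynomially bounded densities, so with probability $1-o(1)$ the rounding is determined by $O(\log d)$ bits of each $Y_A$. The remaining comparisons, after normalizing $\sigma_i$, are needed only with the large margins established below.

\emph{Step 1: the input is valid.} Let $s_1$ consist of the first $d$ coordinates of $s$, and consider the pass of the loop in which $\pi_j=s^{E_j}$ for all $j$. In this pass,
\[
\pi_{|A|}Y_{A\cup E_{|A|}}=\lambda s_1^A+g_A,\qquad\text{where }g_A=\pi_{|A|}G_{A\cup E_{|A|}}.
\]
The sets $A\cup E_{|A|}$ are distinct, so the $g_A$ are independent standard Gaussians, independent of $s_1,\dots,s_N$. Thus $m$ is the vector \eqref{input}. By Lemma~\ref{lem:valid}, with probability $1-o(1)$ at least one of the $d$ runs returns a rule as in Definition~\ref{def:transform}. Multiply the weights of that rule by $4$. Since $\|\zeta g\|=o(\sqrt d)$ with probability $1-o(1)$, the resulting rule then lies in $\cQ=\cQ(4\kappa_d+1,5\sqrt d)$.

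\emph{Step 2: the transform finds $s_1$.} Let $Q$ be the first of the $d$ rescaled outputs that lies in $\cQ$, if there is one. Both $m$ and $\cQ$ are unchanged when $s_1,\dots,s_N$ are permuted with $g$ held fixed. Hence the probability that $Q$ exists and does not find $s_j$ is the same for every $j$. Averaging over $j$ and applying Theorem~\ref{thm:find}, this probability is at most
\[
C(\kappa_d+1)\sqrt d\,\sqrt{N/d^k}\le C\kappa_d\,d^{1/2-\alpha}+o(1).
\]
From now on suppose that $Q$ finds $s_1$. Let $u=\sigma_i/\|\sigma_i\|$ for a $\sigma$-point as in Definition~\ref{def:find}, and put $t=\langle s_1,u\rangle$.

\emph{Step 3: one candidate is close to $\pm s_1$.} Write $Y(x)=\lambda e_k(s_1\circ x)+G(x)$. With probability $1-o(1)$,
\begin{equation}\label{gauss}
|G(x)|+\|\nabla G(x)\|\le C\sqrt d\qquad\text{for all }\|x\|\le1 .
\end{equation}
Indeed, the symmetric $k$-linear form associated with $G$ is a centered Gaussian of variance at most $1$ at any $k$ unit vectors. Its supremum is at most twice its maximum absolute value over $k$-tuples from a $\frac1{2k}$-net of the sphere. There are at most $(6k)^{kd}$ such tuples, so a union bound gives \eqref{gauss}.

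The $i$th partial derivative of $e_k(s_1\circ x)$ at $u$ is $(s_1)_i\,e_{k-1}(z)$, where $z$ is $s_1\circ u$ with its $i$th coordinate removed. The coordinates of $z$ sum to $t+O(1)$, and $|t|\to\infty$. So Lemma~\ref{lem:newton} gives, uniformly in $i$,
\begin{equation}\label{gradient}
\partial_iY(u)=(1+o(1))\frac{\lambda t^{k-1}}{(k-1)!}(s_1)_i+\partial_iG(u).
\end{equation}
Let $\omega=N/d^{k-1}\le1$. Then $|t|\ge c_0\sqrt d\,\omega^{1/(2k-4)}$. Since $k-1\le2k-4$, \eqref{params} and \eqref{ranges} give
\[
\lambda|t|^{k-1}\ge c\lambda d^{(k-1)/2}\omega=c\,\zeta^{-1}d^{-(k-1)/2}\ge cd^\eta .
\]
By \eqref{gauss}, the first term in \eqref{gradient} is at least twice as large as the second in absolute value for all but $O(d^{1-2\eta})$ indices $i$. Therefore the candidate $\sign(\nabla Y(\sigma_i))=\sign(\nabla Y(u))$ agrees with $s_1$ or with $-s_1$ in all but $o(d)$ coordinates.

\emph{Step 4: the selected candidate is close to $\pm s_1$.} By \eqref{params} and \eqref{ranges}, $\lambda d^{k/2}\ge cd^{1/2+\eta}$. Applying Lemma~\ref{lem:newton} and \eqref{gauss} to $x/\sqrt d$, we get uniformly over $x\in\cube^d$
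\[
\frac{k!\,Y(x)}{\lambda d^k}=\Bigl(\frac{\langle s_1,x\rangle}d\Bigr)^k+o(1).
\]
By Step 3 some candidate makes the absolute value of the right side $1-o(1)$. The selected candidate does so as well, and hence $|\langle\hat s,s\rangle|\ge(1-o(1))n$.
\end{proof}

Theorem~\ref{thm:reduction} is unconditional. Combining it with the conjecture gives our main result.

\begin{corollary}\label{cor:main}
Let $k\ge3$ and assume Conjecture~\ref{conj} for order $k$.
\begin{enumerate}
\item If $1/2<\alpha<(k+2)/8$, then every efficient transform for $\cM_\alpha$ has $\kappa_d\ge c\,d^{\alpha-1/2}$ for infinitely many $d$. This matches Corollary~\ref{cor:upper} up to a factor depending only on $k$.
\item For every $\eps>0$, every efficient transform for $\cM$ has $\kappa_d>d^{(k-2)/8-\eps}$ for infinitely many $d$.
\item The class $\cM_\alpha$ has an efficient transform with bounded condition number if and only if $\alpha\le1/2$.
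\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\beta$ as in \eqref{exponents}, and let $c=1/(4C)$ with $C$ from Theorem~\ref{thm:reduction}. If $\kappa_d<c\,d^{\alpha-1/2}$ for all large $d$, then Algorithm~\ref{alg} succeeds with probability at least $3/4-o(1)$. Since $\beta>k/4$, this contradicts the conjecture and proves the first statement. The second follows by taking $\alpha$ close to $(k+2)/8$. The third follows from the first and Corollary~\ref{cor:upper}, because the classes $\cM_\alpha$ increase with $\alpha$.
\end{proof}

For the four moments of the HOUT, the sharp range is $1/2<\alpha<3/4$ and the worst-case lower bound is $d^{1/4-\eps}$. We close with two remarks on this case.

\begin{remark}
The large condition number is caused by negative weights. Let $k=4$ and $M\in\cM$, and let $Q$ be a rule whose weights sum to $1$ and whose fourth moment is within $\sqrt d$ of $M_4$. Pairing that moment with $I\otimes I$ gives $\sum_iw_i\|\sigma_i\|^4\le d^2+d^{3/2}$. Hence $\sum_iw_i(1+\|\sigma_i\|^4/d^2)\le3$, and
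\[
\sum_{w_i<0}|w_i|\bigl(1+\|\sigma_i\|^4/d^2\bigr)\ge\frac{\kappa(Q)-3}2 .
\]
\end{remark}

\begin{remark}
The discreteness of the hard distributions is not essential. For $k=4$, replace $X$ by $(3X+4X')/5$, where $X'$ is an independent standard Gaussian vector. The new vector is standardized and has a smooth positive density, and its moments are easily computed from those of $X$. Its skewness and excess kurtosis are those of $X$ multiplied by $(3/5)^3$ and $(3/5)^4$, so $\rho\le d^\alpha$ still holds for large $d$. The kurtosis entries with distinct indices, which are the only ones used in Theorem~\ref{thm:find}, are multiplied by $(3/5)^4$. After one more rescaling of the weights in Step 1, the proof of Theorem~\ref{thm:reduction} applies to transforms that work only on these Gaussian mixtures.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusions}

The growth of the condition number of the HOUT as the tolerance shrinks can be removed entirely. If the tensor PCA conjecture holds, growth with the dimension cannot be removed by any polynomial-time method, and $1+\rho/\sqrt d$ is the right order on the classes $\rho\le d^\alpha$ with $\alpha<(k+2)/8$. These statements are asymptotic in $d$ and concern sensitivity to errors in the values of $f$. They do not conflict with the good accuracy reported in \cite{EB} in dimensions two and three.

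First, the worst-case exponent on $\cM$ remains open. Assuming the conjecture it lies between $(k-2)/8$ and $(k-2)/2$, so between $1/4$ and $1$ for four moments. Our reduction stops at $N\approx d^{(3k-2)/4}$ because the noise must be strong enough to hide one sample point and weak enough for Lemma~\ref{lem:noise}. Theorem~\ref{thm:find} remains valid down to $N=d^{k/2}$, the threshold above which decomposing a random tensor is hard for low-degree polynomials \cite{W}. This suggests that the exponent is at least $(k-2)/4$, but we have not proved it.

Second, we have not bounded the number of $\sigma$-points that an efficient transform needs. A version of Theorem~\ref{thm:find} for rules with few points and unrestricted weights would be a step toward such a bound.

Finally, the lower bound depends on the transform seeing only the moments. When the moments come from an ensemble that is still available, linear programming selects an exact positive rule from the ensemble itself. A higher order filter might therefore gain stability by carrying its $\sigma$-points from one step to the next, instead of rebuilding them from moments.

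\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
We first bound a single increment. Let $u,u'$ lie in the unit ball and let $\delta>0$ satisfy $\delta\ge k\|u-u'\|$. The polynomial $p(s)=\xi(s,u)-\xi(s,u')$ has degree at most $k$, and
\[
\|p\|_2\le\|u^{\otimes k}-u'^{\otimes k}\|_F\le\delta .
\]
The increment $X(s)=\psi(s,u)-\psi(s,u')$ satisfies $|X|\le\min(2L,|p|)\le(2L)^{1-2/k}|p|^{2/k}$. Put $\theta=\delta^{-2/k}\sqrt{d/N}$. By the choice of $L$,
\[
\theta|X|\le\tfrac1{12}|p/\delta|^{2/k}.
\]
We use $\cosh x\le1+x^2e^{|x|}$, the bound $y^2\le C\exp(\frac1{12}|y|^{2/k})$, and \eqref{hyper}. For a uniform sign $\eps$ independent of a uniform $s$, they give
\[
\E e^{\theta\eps X(s)}=\E\cosh(\theta X)\le1+\theta^2\,\E\Bigl[p^2\exp\bigl(\tfrac1{12}|p/\delta|^{2/k}\bigr)\Bigr]\le\exp(C\theta^2\delta^2).
\]
Now consider $K$ such increments $X_1,\dots,X_K$ with a common $\delta$. Jensen's inequality and independence give
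\begin{equation}\label{maximal}
\E\max_{a\le K}\Bigl|\sum_j\eps_jX_a(s_j)\Bigr|\le\frac{\log(2K)+CN\theta^2\delta^2}\theta
=\sqrt{Nd}\,\Bigl(\frac{\log(2K)}d\,\delta^{2/k}+C\delta^{2-2/k}\Bigr).
\end{equation}

For $\ell\ge0$ take a $2^{-\ell}$-net of the unit ball with at most $(3\cdot2^\ell)^d$ points, where the net for $\ell=0$ is $\{0\}$. Let $u^{(\ell)}$ be a point of the $\ell$th net nearest to $u$. Since $\psi(s,\cdot)$ is continuous and vanishes at $0$,
\[
\psi(s,u)=\sum_{\ell\ge1}\bigl(\psi(s,u^{(\ell)})-\psi(s,u^{(\ell-1)})\bigr).
\]
As $u$ varies, the $\ell$th term ranges over at most $e^{C\ell d}$ increments, and for each of them we may take $\delta=3k2^{-\ell}$. Summing \eqref{maximal} over $\ell$ bounds the expected supremum by
\[
C\sqrt{Nd}\sum_{\ell\ge1}\bigl(\ell\,2^{-2\ell/k}+2^{-(2-2/k)\ell}\bigr)\le C\sqrt{Nd}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

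\begin{proof}
The entries of $\zeta g$ with $|A|\le k-1$ have expected squared norm $O(\zeta^2d^{k-1})=O(d^{-2\eta})$. We may therefore assume that $g_A=0$ unless $|A|=k$. Put $\theta=2^k\zeta/k$.

Fix a set $T\subseteq[d]$ with complement $T^c$. For $i\in T$ and $y\in\cube^{T^c}$ define
\[
h_i(y)=\theta\sum_{R\subseteq T^c,\ |R|=k-1}g_{R\cup\{i\}}\,y^R ,
\]
and let $\bar h_i(y)$ be the point of $[-1,1]$ nearest to $h_i(y)$. We generate a random point of the cube in two stages. The coordinates in $T^c$ form a uniform vector $y$. Given $y$, the coordinates $i\in T$ are independent signs with means $\bar h_i(y)$. Let $\bar\mu^T\in\cP$ be the resulting vector of moments. For $A=J\cup R$ with $J\subseteq T$ and $R\subseteq T^c$,
\[
\bar\mu^T_A=\E_y\Bigl[y^R\prod_{i\in J}\bar h_i(y)\Bigr].
\]
Define $\mu^T$ by the same formula with $h_i$ in place of $\bar h_i$. All estimates below are uniform in $T$.

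Different indices $i\in T$ use disjoint sets of entries of $g$, so the random functions $h_i$ are independent. For fixed $y$, each $h_i(y)$ is a centered Gaussian of variance at most $\theta^2d^{k-1}=O(d^{-2\eta})$. The products $\prod_{i\in J}h_i(y)$ and $\prod_{i\in J}\bar h_i(y)$ agree unless some $|h_i(y)|$ exceeds $1$, and they never differ by more than $\prod_{i\in J}|h_i(y)|$. By the Cauchy--Schwarz inequality and the Gaussian tail bound, $\E_g|\mu_A^T-\bar\mu^T_A|$ decays faster than every power of $d$. Hence
\begin{equation}\label{clip}
\E_g\|\mu^T-\bar\mu^T\|=o(1).
\end{equation}

We compute $\mu^T_A$ according to the sizes $t=|J|$ and $r=|R|$. If $t=0$ then $r\ge1$ and $\mu^T_A=0$. If $t=1$, orthonormality gives $\mu^T_A=\theta g_A$, where both sides vanish unless $r=k-1$.

Suppose that $t\ge2$. We have $\E_g[h_i(y)h_i(y')]=\theta^2e_{k-1}(y\circ y')$. Writing the square of $\mu_A^T$ as an expectation over independent $y,y'$ and putting $z=y\circ y'$, we get
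\[
\E_g(\mu^T_A)^2=\theta^{2t}\,\E_z\bigl[z^Re_{k-1}(z)^t\bigr],
\]
where $z$ is uniform on $\cube^{T^c}$. Sum this over all $J$ and $R$ of the given sizes. Since $\|e_\ell\|_2\le d^{\ell/2}$, H\"older's inequality and \eqref{bonami} give
\begin{align*}
\sum_{|J|=t,\ |R|=r}\E_g(\mu^T_{J\cup R})^2
&=\binom{|T|}t\theta^{2t}\,\E_z\bigl[e_r(z)e_{k-1}(z)^t\bigr]\\
&\le Cd^t\theta^{2t}d^{r/2+t(k-1)/2}
=O\bigl(d^{(r-t(k-3))/2-2\eta t}\bigr).
\end{align*}
If $k\ge4$ then $r\le k-2\le2(k-3)\le t(k-3)$, so the sum is $o(1)$. If $k=3$ it is $o(1)$ when $r=0$. The only remaining case is $k=3$, $t=2$, $r=1$, and there the sum is zero because $e_1(z)e_2(z)^2$ is an odd function of $z$.

Together with \eqref{clip}, this shows that $\bar\mu^T$ is at expected distance $o(1)$ from the vector with entries $\theta g_A\mathbf 1[|A\cap T|=1]$. Now average over a uniformly random subset $T$ of $[d]$. A set of size $k$ meets $T$ in exactly one element with probability $k2^{-k}$, so the average of the latter vectors is $\zeta g$. The average of the vectors $\bar\mu^T$ lies in $\cP$ by convexity, and the triangle inequality completes the proof.
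\end{proof}

\end{document}
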